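# Invertible Lyapunov certificates in discrete time: converse theorems and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperbolic, globally asymptotically stable equilibrium of a vector field always has a Lyapunov function $\|\varphi\|^2$ with $\varphi$ a diffeomorphism. This justifies learning stability certificates with invertible neural networks. We study the same question for continuous discrete-time systems that contract an ellipsoidal norm near the equilibrium. Spurious local minima of Lyapunov functions can always be avoided, but critical points of every other index can be forced. We characterize the existence of invertible certificates in the plane, and on $\mathbb R^n$ when $n+1$ dummy states may be added. For $n\ge4$ we prove that existence is undecidable, and that the required distortion has no computable bound, even among exponentially stable maps $G$ with the explicit Lyapunov function $\|x\|^2+\|G(x)\|^2$. These two statements survive perturbations of a fixed size that retain the local contraction. They apply to ReLU networks on $\mathbb R^n$ and to polynomial maps on an invariant ball.

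## 1 Introduction

A smooth strict Lyapunov function for a vector field has no critical points away from the equilibrium. Since Wilson (1967), this observation has led to increasingly precise normal forms, *e.g.*, see Grüne et al. (1999) and Boumal et al. (2026). In particular, every hyperbolic, globally asymptotically stable (GAS) equilibrium admits a Lyapunov function $\|\varphi\|^2$ for some diffeomorphism $\varphi$ (Jongeneel, 2026a).

Invertible networks are therefore natural candidates for $\varphi$. Cheng et al. (2024) use the bi-Lipschitz networks of Wang et al. (2024), and Zhong et al. (2026) use coupling flows. Jongeneel (2026b) proves that, for hyperbolic equilibria and on compact sets, nothing is lost by using networks built from neural ODEs. That work asks for a more complete converse theory, and for an understanding of how much distortion $\varphi$ needs.

Neural controllers are, however, often trained and verified in discrete time, *e.g.*, see Dai et al. (2021), and the closed-loop map need not be invertible. Indeed, any map $F$ arises by sampling $\dot x=u$ with unit period under the held input $u=F(x_k)-x_k$. We show that this changes the answer to both questions.

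### 1.1 Setting

Consider
$$x_{k+1}=F(x_k),\qquad x_k\in\mathbb R^n,$$
with $F$ continuous and $F(0)=0$. Norms are Euclidean, smooth means $C^\infty$, and $B_r(x)$ is an open ball. We write $B_r:=B_r(0)$ and $\overline B_0:=\{0\}$.

We call $F$ ***locally contracting*** if, for some invertible matrix $L$ and some $\lambda<1$,
$$\|LF(x)\|\le\lambda\|Lx\| \tag{1}$$
near $0$. This holds whenever $\mathrm DF(0)$ exists and has spectral radius less than one. When convenient, we change coordinates linearly so that $L=I$.

A ***Lyapunov function*** is a continuous proper function $V:\mathbb R^n\to\mathbb R_{\ge0}$ with $V^{-1}(0)=\{0\}$ and $V(F(x))<V(x)$ for $x\ne0$. One exists if and only if $0$ is GAS (Jiang and Wang, 2002).

An ***invertible certificate*** is a Lyapunov function $\|\varphi\|^2$ with $\varphi$ a homeomorphism of $\mathbb R^n$. We call it *smooth* if $\varphi$ is a smooth diffeomorphism. The *distortion* of $\varphi$ is $\operatorname{Lip}(\varphi)\operatorname{Lip}(\varphi^{-1})$.

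**Contribution:** For locally contracting maps we prove the following.

1. Every GAS map has a Lyapunov function that is Morse and has no local minimum besides $0$. No other index can be excluded in general (Theorem 5).
2. In the plane, an invertible certificate exists exactly when an explicit condition on sets surrounded by their own images holds (Theorem 6).
3. After adding $n+1$ dummy states, a smooth invertible certificate exists exactly when $F$ has a nonlinear gain margin. Further dummy states do not help (Theorem 7).
4. For $n\ge4$, existence is undecidable and the required distortion has no computable bound, robustly so (Theorem 8, Corollary 9). This is the main result.

Stability itself is undecidable for several classes of systems (Blondel et al., 2001; Shevchenko et al., 2026). In item 4, by contrast, stability is known and a Lyapunov function is given. The difficulty comes entirely from the parametrization.

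Two earlier ideas are close to ours. Pixton (1977) showed that wild separatrices can force extra critical points in Lyapunov functions of Morse–Smale diffeomorphisms; that mechanism needs saddles. Nabutovsky (1995) obtained non-computable geometric lower bounds from unsolvable problems in topology, and we follow the same principle.

### 1.2 Invertible certificates need not exist

The simplest obstruction is elementary. Let $F:=\gamma\circ p$ on $\mathbb R^2$, where
$$\gamma(s):=(s^2-s,\ s^3-s^2),\qquad p(x):=432\,(x_1^3+x_1x_2-x_2^2). \tag{2}$$
As $p\circ\gamma=0$, we have $F\circ F=0$. Moreover, $\mathrm DF(0)=0$.

**Proposition 1 (A forced local maximum).** *Every Lyapunov function for (2) has a local maximum. Hence (2) has no invertible certificate.*

*Proof.* The loop $\gamma([0,1])$ bounds the region $C:=\{t\gamma(s):s,t\in[0,1]\}$. Since $p(0)=0$ and $p(\tfrac23\gamma(\tfrac12))=1$, we have $F(C)\supseteq\partial C$. A maximizer of $V$ over $C$ cannot belong to $F(C)$, so it is an interior point. On the other hand, $\|\varphi\|^2$ has no local maximum, because $\varphi$ is an open map. ∎

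Here and below, local maxima need not be strict.

## 2 Lyapunov functions and nested sets

For compact sets containing $0$, write
$$A\prec A'\quad\text{if}\quad A\subseteq A'\ \text{ and }\ F(A')\subseteq\operatorname{int}A.$$
A ***chain*** is a sequence of sets in which consecutive members are related by $\prec$. A ***trap*** is a set $T$ with $T\prec T$. Every member of a chain is a trap, and intersecting all members of a chain with a trap gives another chain.

We also use these notions for a continuous family $(F_s)_{s\in[0,1]}$, reading $F(A')$ as $\bigcup_sF_s(A')$.

**Lemma 2 (From functions to sets).** *Suppose the maps $F_s$ have a common Lyapunov function $W$ and satisfy (1), with $L=I$, on a common ball. Then there is a chain $A_0\prec A_1\prec\cdots$ whose interiors cover $\mathbb R^n$, with $A_0$ an arbitrarily small ball. Finitely many initial members are intersections of balls with one arbitrarily small sublevel set of $W$. The others are sublevel sets of $W$.*

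*Proof.* Let $m(c):=\max\{W(F_s(x)):W(x)\le c,\ s\in[0,1]\}$. This function is upper semicontinuous and $m(c)<c$ for $c>0$. Thus $c-m(c)$ has a positive lower bound on each compact interval in $(0,\infty)$. From any $c_0>0$ we can therefore choose $c_k\uparrow\infty$ with $m(c_{k+1})<c_k$. The sets $\{W\le c_k\}$ form a chain.

Take $c_0$ so small that $T:=\{W\le c_0\}$ lies in a ball $\overline B_a$ on which (1) holds. For $\lambda<\mu<1$ we have $\overline B_{\mu^{j+1}a}\prec\overline B_{\mu^ja}$. Intersecting these balls with $T$ gives a chain from a small ball to $T$. ∎

**Lemma 3 (From sets to functions).** *Let $O_0\subseteq O_1\subseteq\cdots$ be connected open sets covering $\mathbb R^n$. Suppose that $O_0=\{\|Lx\|<a\}$, that (1) holds on $O_0$, and that each $F(O_{k+1})$ has compact closure in $O_k$.*

*(i) There is a smooth Lyapunov function with only nondegenerate critical points and no local minimum besides $0$.*

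*(ii) Suppose also that every compact subset of each $O_k$ lies in the interior of a smoothly embedded closed $n$-ball in $O_k$. Then there is a smooth invertible certificate, with $\varphi$ a multiple of $L$ near $0$.*

*Proof.* Inductively choose compact connected smooth domains $D_k\subset O_k$, covering $\mathbb R^n$, such that
$$D_{k-1}\cup\overline{F(O_{k+1})}\subset\operatorname{int}D_k .$$
Here $D_{-1}=\emptyset$ and $D_0=\{\|Lx\|\le a'\}$ for some $a'<a$. In case (ii), take every $D_k$ to be a ball.

If $x\in D_{k+1}\setminus D_k$, then $F(x)\in D_k$. So it suffices to find a proper function that is a positive multiple of $\|Lx\|^2$ on $D_0$ and has every $D_k$ as a sublevel set.

*(i)* Since $D_{k+1}$ is connected, each component of the cobordism $D_{k+1}\setminus\operatorname{int}D_k$ meets $\partial D_k$. Such a cobordism carries a Morse function without critical points of index $0$ (Milnor, 1965, Thm. 8.1). Let it run from the value $k+1$ on $\partial D_k$ to $k+2$ on $\partial D_{k+1}$. After adjustment in collars, which creates no critical points, these functions glue smoothly to each other and to $\|Lx/a'\|^2$.

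*(ii)* Let $\psi_0:=a'L^{-1}:\overline B_1\to D_0$. Given a diffeomorphism $\psi_k:\overline B_{k+1}\to D_k$, take an equally oriented diffeomorphism $\theta:\overline B_{k+2}\to D_{k+1}$. By the disc theorem, two equally oriented embeddings of a closed ball in a connected manifold differ by a compactly supported diffeomorphism (Hirsch, 1976, Ch. 8). So there is such a diffeomorphism $h$ of $\operatorname{int}D_{k+1}$ for which $\psi_{k+1}:=h\circ\theta$ extends $\psi_k$. The union of the $\psi_k$ is a diffeomorphism of $\mathbb R^n$. Let $\varphi$ be its inverse. ∎

Given a chain as in Lemma 2, let $O_k$ be the component of $\operatorname{int}A_k$ containing $0$. The compact set $F(\overline O_{k+1})$ is connected, contains $0$ and lies in $\operatorname{int}A_k$, so it lies in $O_k$. Thus these *associated open sets* satisfy the general hypotheses of Lemma 3.

**Remark 4 (Two cases without obstruction).** Let $F$ be locally contracting and GAS. If $n=1$, the associated open sets are intervals, so a smooth invertible certificate exists. The same holds in any dimension if $F$ is a smooth diffeomorphism. Indeed, take $L=I$, a small $a>0$ and $\lambda a<b<a$, and apply Lemma 3 to $B_b,\ B_a,\ F^{-1}(B_b),\ F^{-1}(B_a),\dots$

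## 3 Which critical points can be avoided

**Theorem 5 (Only index zero can always be excluded).**

*(i) If $F$ is locally contracting and GAS, it has a smooth Lyapunov function with only nondegenerate critical points and no local minimum besides $0$.*

*(ii) For $1\le k<n$ there is a smooth $F$, vanishing near $0$ and with $F\circ F=0$, such that every Lyapunov function has a sublevel set with nonzero $k$-th homology. If this Lyapunov function is Morse, it has critical points of indices $k$ and $k+1$.*

*Proof.* *(i)* Apply Lemma 3(i) to the open sets associated with the chain from Lemma 2.

*(ii)* In $\mathbb R^{k+1}$, let $S:=\partial B_3(3e_1)$ and $D:=\overline B_1(3e_1)$, so that $0\in S$. Choose a smooth surjection $g:\mathbb R^{k+1}\to S$ that vanishes outside $D$. For instance, compose the exponential map of $S$ at $0$ with a map supported in $D$ that covers a large ball of $T_0S$. On $\mathbb R^{k+1}\times\mathbb R^{n-k-1}$, set $F(x,y):=(g(x),0)$. Then $F\circ F=0$, as $S\cap D=\emptyset$.

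Let a Lyapunov function $V$ attain its maximum $c$ over $S\times\{0\}$ at $(g(x^*),0)$, with $x^*\in D$. Then $V>c$ on the affine subspace $\{x=x^*\}$. By properness, this subspace misses $\{V\le c'\}$ for all $c'$ slightly larger than $c$. The sphere $S\times\{0\}$ links the subspace, so it is nonzero in $H_k(\{V\le c'\})$. It becomes zero in a larger sublevel set. For a Morse function, these facts require a $k$-handle and a $(k+1)$-handle, respectively. ∎

## 4 A converse theorem in the plane

For a compact set $C\subset\mathbb R^2$, let $\operatorname{fill}(C)$ be the union of $C$ and the bounded components of its complement. Call $C$ *filled* if $\operatorname{fill}(C)=C$.

Filling is monotone and idempotent, and intersections of filled sets are filled. Filling also commutes with decreasing intersections of compact sets, since a proper path to infinity that misses the intersection already misses one of the sets.

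For $r\ge0$, define
$$R(r):=\bigcup\big\{C\text{ compact}:\ C\subseteq\operatorname{fill}\big(\overline B_r\cup F(C)\big)\big\}.$$
In particular, $R(0)$ collects the sets that are surrounded by their own images, as in Proposition 1.

**Theorem 6 (Planar converse theorem).** *For a locally contracting map $F:\mathbb R^2\to\mathbb R^2$, the following are equivalent.*

*(i) $F$ has a smooth invertible certificate.*

*(ii) $F$ has a Lyapunov function without local maxima.*

*(iii) $R(0)=\{0\}$, and $R(r)$ is bounded for every $r>0$.*

Since any invertible certificate satisfies (ii), these conditions also characterize the existence of one that is not required to be smooth.

*Proof.* That (i) implies (ii) was noted in Proposition 1.

Assume (ii). As $\operatorname{fill}(C)\setminus C$ is open, $V$ has the same maximum on $\operatorname{fill}(C)$ as on $C$. So, for $C$ as in the definition of $R(r)$,
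$$\max_CV\le\max\Big\{\max_{\overline B_r}V,\ \max_{F(C)}V\Big\}.$$
Unless $C\subseteq\{0\}$, we have $\max_{F(C)}V<\max_CV$. Hence $\max_CV\le\max_{\overline B_r}V$, which gives (iii).

Now assume (iii). This condition is invariant under linear changes of coordinates, so take $L=I$. We construct a chain of filled sets, inflating images as in the theory of attractors (Conley, 1978).

*Step 1: large invariant sets.* Let $C:=\overline{R(r)}$ and $C^+:=\operatorname{fill}(\overline B_r\cup F(C))$. Monotonicity gives $C\subseteq C^+$, and then $C^+\subseteq\operatorname{fill}(\overline B_r\cup F(C^+))$. Thus $R(r)=C=C^+$. So $R(r)$ is compact and filled, and it contains both $\overline B_r$ and its own image.

*Step 2: shrinking.* Let $M$ be filled with $\overline B_r\cup F(M)\subseteq M$, and let $U\supseteq R(r)$ be open. For $\epsilon>0$, set
$$M_0^\epsilon:=M,\qquad M_{j+1}^\epsilon:=M\cap\operatorname{fill}\big(\overline B_r\cup(F(M_j^\epsilon)+\overline B_\epsilon)\big).$$
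These sets are filled and contain $\overline B_r$. They decrease as $j$ increases and as $\epsilon$ decreases. Passing to the intersection, $C:=\bigcap_{j\ge1}M_j^{1/j}$ satisfies $C\subseteq\operatorname{fill}(\overline B_r\cup F(C))$. Hence $C\subseteq R(r)$, and by compactness
$$M_J^\epsilon\subset U\quad\text{for some }J\ge1\text{ and }\epsilon>0. \tag{3}$$

*Step 3: large traps.* Apply Step 2 with $M=R(r')$ and $U=\operatorname{int}M$, for $r'$ large, and put $T:=M_J^\epsilon$. Then
$$F(T)\subseteq M\cap(F(T)+\overline B_\epsilon)\subseteq M_{J+1}^\epsilon\subseteq T\subset\operatorname{int}M .$$
Since $F(T)\subset\operatorname{int}M$, the second set is a neighbourhood of $F(T)$. So $T$ is a filled trap containing $\overline B_r$, and $r$ was arbitrary.

*Step 4: assembly.* If $M$ in Step 2 is a trap, then $M_{j+1}^\epsilon\prec M_j^\epsilon$ for all $j$. Choose $0=r_0<r_1<\cdots\to\infty$ such that (1) holds on $\overline B_{r_1}$ and $R(r_i)\subset B_{r_{i+1}}$. By Step 3 and (3), for every $i$ there is a finite chain of filled sets $S_i\prec\cdots\prec T_i$ with
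$$\overline B_{r_i}\subseteq S_i\subset B_{r_{i+1}},\qquad \overline B_{r_{i+2}}\subseteq T_i .$$
As $S_i\subseteq S_{i+1}\subseteq T_i$, intersecting this chain with the trap $S_{i+1}$ gives a chain from $S_i$ to $S_{i+1}$. Intersecting the balls $\overline B_{\mu^jr_1}$ with the trap $S_0$, as in Lemma 2, gives a chain from a small ball to $S_0$. Concatenation yields a chain $(A_k)$ of filled sets whose interiors cover the plane.

The inside of any Jordan curve in an associated open set $O_k$ lies in $\operatorname{int}A_k$, and hence in $O_k$. So $O_k$ is simply connected. By the Riemann mapping theorem, it is exhausted by smooth closed discs. Lemma 3(ii) gives (i). ∎

## 5 A converse theorem with dummy states

The expressivity of invertible networks is often increased by padding with zeros. Let $F\oplus0_m$ denote the map $(x,z)\mapsto(F(x),0)$ on $\mathbb R^n\times\mathbb R^m$, and let $\pi(x,z):=x$.

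Say that $F$ has a ***nonlinear gain margin*** if there is a smooth family $H_s:\mathbb R^n\to\mathbb R^n$, $s\in[0,1]$, such that:

- $H_0=0$, $H_1=\mathrm{id}$, and $H_s(x)=sx$ on a fixed neighbourhood of $0$;
- the maps $H_s\circ F$ have a common Lyapunov function.

For $H_s(x)=sx$, this is robust stability under arbitrary time-varying gains in $[0,1]$. No invertibility is asked of $H_s$ or of the Lyapunov function.

**Theorem 7 (Converse theorem with padding).** *For a locally contracting map $F:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

*(i) $F\oplus0_m$ has a smooth invertible certificate for some $m\ge0$.*

*(ii) $F\oplus0_{n+1}$ has a smooth invertible certificate.*

*(iii) $F$ has a nonlinear gain margin.*

*Proof.* Take $L=I$. Clearly (ii) implies (i).

*(i) implies (iii).* Let $V=\|\varphi\|^2$ be the certificate. Its Hessian at $0$ is positive definite, so its small sublevel sets are convex. Each member of the chain from Lemma 2 is thus a convex body or a smooth ball. By Lemma 3(ii), we may assume that $\varphi$ is a multiple of the identity near $0$. Set
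$$H_s(x):=\pi\varphi^{-1}\big(s\varphi(x,0)\big),\qquad W(x):=\min_zV(x,z).$$
Then $H_s$ has the required form, and $W$ is continuous, proper and positive definite. For $x\ne0$ and all $z$,
$$W(H_s(F(x)))\le s^2V(F(x),0)<V(x,z).$$
Choosing $z$ to attain $W(x)$ proves (iii).

*(iii) implies (ii).* Apply Lemma 2 to the maps $H_s\circ F$ and put $U_k:=\operatorname{int}A_k$. Take the ball $A_0$ so small that (1) and $H_s(x)=sx$ hold on it.

Choose smooth $a,b:\mathbb R\to[0,1]$ with $a(0)=0$, $a=1$ on $[1,\infty)$, $b=1$ on $(-\infty,1]$ and $b=0$ on $[2,\infty)$. On $\mathbb R^n\times\mathbb R^n\times\mathbb R$, define
$$\Theta(\xi,\eta,t):=\big(\xi+H_{b(t)}(y)-y,\ y,\ t\big),\qquad y:=\eta+a(t)\xi .$$
This is a composition of two shears, hence a diffeomorphism. It fixes each point $(\xi,0,0)$, and
$$\pi\Theta(\xi,0,t)=H_{b(t)}(\xi)\ \text{ for all }t,\qquad \pi\Theta(\xi,\eta,t)=-\eta\ \text{ for }t\ge2. \tag{4}$$
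Let
$$Q_k:=\{(\xi,\eta,t):\ \pi\Theta(\xi,\theta\eta,t')\in U_k\ \text{ for all }\theta\in[0,1],\ t'\ge t\}.$$
By (4), only a compact range of $t'$ matters. So the $Q_k$ are open, increasing, and cover $\mathbb R^{2n+1}$. Moreover, $F\oplus0_{n+1}$ maps $\Theta(Q_{k+1})$ into the compact set $F(A_{k+1})\times\{0\}$, which lies in $\Theta(Q_k)$ by (4).

The flow $(\xi,e^{-u}\eta,t+u)$, $u\ge0$, maps $Q_k$ into itself. It eventually carries any compact $C\subset Q_k$ into the convex open set $\mathbb R^n\times U_0\times(2,\infty)\subseteq Q_k$. Cutting off its generator around the track of $C$ gives a diffeomorphism of $Q_k$ that does the same. Pulling back a ball from the convex set shows that $C$ lies in the interior of a smooth ball in $Q_k$.

Set $O_k:=\Theta(Q_k)$ for $k\ge1$. For $O_0$, take an ellipsoid $\{\|x\|^2+M\|z\|^2<\varrho^2\}$, with $\varrho$ slightly less than the radius of $A_0$. It contains $F(A_1)\times\{0\}$, and for large $M$ it lies in $\Theta(Q_0)$. Lemma 3(ii) now applies. ∎

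The proof of Theorem 5(ii) works for any number of dummy states. So stability alone does not imply these conditions.

## 6 Undecidability and distortion

Let $n\ge4$, and let $K$ be either $\mathbb R^n$ or $\overline B_7$. A homeomorphism $\varphi$ of $\mathbb R^n$ with $\varphi(0)=0$ ***certifies*** a map $G:K\to K$ if $\|\varphi(G(x))\|<\|\varphi(x)\|$ on $K\setminus\{0\}$.

Fix a torsion-free, finitely presented group $\Gamma$ with unsolvable word problem (Collins and Miller, 1999). That is, no algorithm decides whether a word $w$ in the generators equals $1$ in $\Gamma$.

**Theorem 8 (A robust, undecidable obstruction).** *Let $n\ge4$. There are a rational $\epsilon>0$ and compactly supported smooth maps $F_w:\mathbb R^n\to\mathbb R^n$, computable from the word $w$, with $F_w\circ F_w=0$ and $F_w=0$ on $\overline B_{2\epsilon}$, such that the following holds. Let $\mathcal U_w$ consist of all continuous $G:K\to\mathbb R^n$ with*
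$$\|G-F_w\|\le\epsilon\ \text{ on }K,\qquad \|G(x)\|\le\tfrac12\|x\|\ \text{ on }\overline B_\epsilon .$$

*(i) Every $G\in\mathcal U_w$ maps $K$ into $K$ and satisfies $\|G^k(x)\|\le(14/\epsilon)\,2^{-k}\|x\|$. The function $\|x\|^2+\|G(x)\|^2$ decreases strictly under $G$ on $K\setminus\{0\}$.*

*(ii) If $w=1$ in $\Gamma$, then one compactly supported smooth diffeomorphism certifies every $G\in\mathcal U_w$.*

*(iii) If $w\ne1$ in $\Gamma$, then no homeomorphism certifies any $G\in\mathcal U_w$.*

*(iv) There is no computable function $\tau$ from words to $\mathbb N$ such that, whenever $w=1$, some $G\in\mathcal U_w$ is certified with distortion at most $\tau(w)$.*

The idea is as follows. Superlevel sets of an invertible certificate are simply connected. One part of $F_w$ confines a superlevel set to a region that retracts onto a complex with fundamental group $\Gamma$. The other part forces this superlevel set to contain a loop representing a nonzero power of $w$.

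### 6.1 Construction

*The complex.* Every finite $2$-complex is homotopy equivalent to a compact polyhedron in $\mathbb R^4$. This is a theorem of Stallings; see Dranishnikov and Repovš (1993). Passing to the $2$-skeleton and rescaling, we obtain a finite connected simplicial complex
$$P\subset B_1\cap\{x_1<0\}\subset\mathbb R^n,\qquad \dim P\le2,\qquad \pi_1(P)=\Gamma,$$
with rational vertices. Let $p$ be a vertex with least first coordinate. We regard words as edge loops based at $p$. Put
$$\ell:=\{p-te_1:t\ge0\},\qquad X:=P\cup\ell\cup\{\|x\|\ge1\},$$
and let $X_t$ be the open $t$-neighbourhood of $X$.

The map $X\to P$ that is the identity on $P$ and equals $p$ elsewhere is Lipschitz. Extend it to a Lipschitz map of $\mathbb R^n$, and compose with a piecewise linear retraction of a neighbourhood of $P$ onto $P$. For small $\delta>0$, this gives a Lipschitz retraction
$$\rho:X_{2\delta}\to P .$$
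Take $3\delta<\operatorname{dist}(0,X)$. Then $Y:=\mathbb R^n\setminus X_\delta$ is compact and contains $\overline B_{2\delta}$. It lies in the open set $\Omega:=B_1\setminus(P\cup\ell)$, which is connected because $P\cup\ell$ has codimension at least two. Finally, set
$$E:=\overline B_3(3e_1),\qquad S:=\partial E\ni0,\qquad D:=\overline B_1(3e_1).$$

*The first part of the map.* Cover $Y$ by finitely many balls $\overline B_{r_i}(y_i)$ with $\overline B_{2r_i}(y_i)\subset\Omega$. Map disjoint small balls in $\operatorname{int}D$ onto the $\overline B_{2r_i}(y_i)$ by similarities $J_i$. On a thin shell around the $i$-th small ball, first contract the image to $y_i$ and then follow a path in $\Omega$ to $0$. This defines a smooth map $F_*:\mathbb R^n\to\Omega$ that vanishes outside $D$.

If $\epsilon\le\min_ir_i$, then every continuous $G$ that is $\epsilon$-close to $F_*$ on $D$ satisfies
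$$Y\subseteq G(D). \tag{5}$$
Indeed, for $y\in\overline B_{r_i}(y_i)$, the map $z\mapsto y+z-G(J_i^{-1}z)$ sends $\overline B_{2r_i}(y_i)$ into itself, so it has a fixed point by Brouwer's theorem.

Fix such an $\epsilon<\min\{\delta,1/4\}$, small enough that the closed $2\epsilon$-neighbourhood $Z$ of $F_*(D)\cup E$ misses $P\cup\ell$. Fix a connected open neighbourhood $N$ of $P$ with
$$N\subset(B_1\cap X_\delta)\setminus Z .$$
Also fix a smooth map $\sigma:\mathbb R^{n-1}\to S$ of degree one that equals $0$ outside a compact subset of the open unit ball. None of these data depends on $w$, and we choose them all to be computable.

*The second part of the map.* Given $w$, approximate its edge loop by a smooth embedded circle $\gamma_w$, so closely that the straight-line homotopy stays in $N$. Choose a closed tubular neighbourhood $T_w'\subset N$ of $\gamma_w$, with coordinates $(\theta,u)\in S^1\times\mathbb R^{n-1}$, $\|u\|\le2$. Let $T_w$ be the part where $\|u\|\le1$.

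These choices are effective. One can search for $\gamma_w$ among trigonometric polynomials with rational coefficients, and then compute a normal frame and an admissible radius. Define
$$F_w(\theta,u):=\sigma(u)\ \text{ on }T_w,\qquad F_w:=F_*\ \text{ elsewhere}.$$
This map is smooth and vanishes outside $D\cup T_w$, in particular on $\overline B_{2\epsilon}$. The $\epsilon$-neighbourhood of its image $F_*(D)\cup S$ lies in $Z\subset B_7$ and misses $D\cup T_w$. In particular, $F_w\circ F_w=0$.

### 6.2 Proof of Theorem 8

*(i)* By the last observation, $G(K)\subset Z\subset K$ and $F_w$ vanishes on $G(K)$. Hence $G^2(K)\subseteq\overline B_\epsilon$. Together with the contraction on $\overline B_\epsilon$, this gives the exponential bound. It also gives $\|G^2(x)\|<\|x\|$ for $x\ne0$, which is the claimed decrease.

*(ii)* If $w=1$, then $\gamma_w$ is null-homotopic in $N$. Within $\mathbb R^n\setminus Z$, it is therefore homotopic to a small circle far out along $\ell$. In dimension at least four, a generic homotopy between embedded circles is an isotopy.

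First shrink $T_w$ towards its core, and then apply isotopy extension (Hirsch, 1976, Ch. 8). We obtain a compactly supported diffeomorphism $\varphi$ with
$$\varphi=\mathrm{id}\ \text{ on }Z,\qquad \|\varphi\|>7\ \text{ on }T_w .$$
Let $G\in\mathcal U_w$. Since $G(K)\subset Z$, we have $\varphi\circ G=G$. There are four cases.

- If $x\in T_w$, then $\|G(x)\|<7<\|\varphi(x)\|$.
- If $x\in D$, then $\|G(x)\|<2\le\|x\|=\|\varphi(x)\|$.
- If $0<\|x\|\le\epsilon$, then $\|G(x)\|<\|x\|=\|\varphi(x)\|$.
- For any other $x\neq0$, we have $\|G(x)\|\le\epsilon<\|\varphi(x)\|$, because $\varphi$ fixes $\overline B_\epsilon$ pointwise.

*(iii)* Suppose that $\varphi$ certifies some $G\in\mathcal U_w$. We show that $w=1$. Put
$$r:=\max_Y\|\varphi\|,\qquad \Sigma:=\{x\in\mathbb R^n:\|\varphi(x)\|>r\}\subseteq X_\delta .$$
The open set $\Sigma$ is homeomorphic to $S^{n-1}\times\mathbb R$, so it is connected and simply connected. It is also unbounded.

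By (5), a point of $Y$ attaining $r$ has a preimage $x_0\in D$, and the decrease condition gives $x_0\in\Sigma$. Choose a smooth embedded arc $\alpha\subset\Sigma$ from $x_0$ to a point outside $\overline B_7$.

If $x\in T_w$ and $G(x)\in\alpha$, the decrease condition gives $x\in\Sigma$. So the compact set $G(T_w\setminus\Sigma)$ misses $\alpha$. We can thus choose a smooth map $\widetilde G:T_w\to\mathbb R^n$, within $\epsilon$ of $G$ and transverse to $\alpha$, such that
$$\widetilde G^{-1}(\alpha)\subset\Sigma .$$

Consider the straight-line homotopy from $F_w|_{T_w}$ to $\widetilde G$. It stays within $2\epsilon$ of $S$, so it misses both endpoints of $\alpha$. It keeps $\partial T_w$ inside $\overline B_{2\epsilon}\subseteq Y$, and hence away from $\alpha$. This has two consequences.

First, $\widetilde G^{-1}(\alpha)$ is a finite union of circles in the interior of $T_w$. Second, the number of points in which these circles meet a generic disc $\{\theta=\text{const}\}$ equals, modulo two, the intersection number of $\sigma$ with $\alpha$. That number is odd, because $\sigma$ has degree one and $\alpha$ joins the inside of $S$ to the outside.

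Hence one of these circles, say $C\subset T_w\cap\Sigma$, winds $k\ne0$ times around the tube. Then $\rho\circ C$ is freely homotopic to $w^k$ in $P$. But $C$ is null-homotopic in $\Sigma\subseteq X_\delta$, so $w^k=1$. As $\Gamma$ is torsion-free, $w=1$.

*(iv)* We make the previous argument quantitative. Suppose that $\varphi$ has distortion at most $\tau\in\mathbb N$, and rescale it so that
$$\|x-x'\|\le\|\varphi(x)-\varphi(x')\|\le\tau\|x-x'\| .$$
Keep $r$, $\Sigma$ and $C$ from (iii). Since $\overline B_{2\delta}\subseteq Y$, we have $r\ge2\delta$. Call a quantity *controlled* if it has an upper bound computable from $(w,\tau)$ alone.

We first replace $C$ by a short loop. Compute $0<\eta\le\delta/(4\tau)$ such that the $4\eta$-neighbourhood of $T_w$ lies in $T_w'$. Take a maximal $\eta$-separated subset of $C$. It has at most $(3/\eta)^n$ points. Form an abstract graph on these points by joining two of them, with a straight edge, whenever their distance is at most $3\eta$.

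Subdivide $C$ into arcs of diameter at most $\eta$, and move the subdivision points to nearest vertices. This homotopes $C$, within $T'_w$, to a closed walk in the graph. Winding numbers are additive, so some simple cycle $\beta$ of the graph has winding number $k'\ne0$. The length of $\beta$ is controlled. Hence so are $|k'|$ and the Lipschitz constant of a homotopy in $N$ from $\beta$ to $w^{k'}$.

Next we fill $\beta$. It lies in $B_1$ and within $2\eta$ of $C$, so
$$\delta\le r-\delta/2\le\|\varphi\circ\beta\|\le\tau .$$
The radial projection of $\varphi\circ\beta$ to the unit sphere has controlled length. By comparing volumes, it misses a spherical cap whose inverse radius is controlled. Push $\varphi\circ\beta$ radially to the sphere of radius $\tau$, and contract it along great circles away from this cap. This is a null-homotopy in $\{\|y\|\ge r-\delta/2\}$ with controlled Lipschitz constant.

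Since $\varphi^{-1}$ is $1$-Lipschitz, it maps that set into the $\delta$-neighbourhood of $\Sigma$, and thus into $X_{2\delta}$. Applying $\rho$, we find that $w^{k'}$ bounds a disc in $P$ with controlled Lipschitz constant. Simplicial approximation turns this disc into a van Kampen diagram with a controlled number of faces, *e.g.*, see Bridson (2002).

We have obtained a computable function $A(w,\tau)$ with the following property. If some $G\in\mathcal U_w$ is certified with distortion at most $\tau$, then
$$\text{some }w^k,\ 1\le k\le A(w,\tau),\text{ has a van Kampen diagram with at most }A(w,\tau)\text{ faces}. \tag{6}$$
Statement (6) can be checked by finite enumeration, and it implies $w=1$. If a function $\tau(w)$ as in (iv) existed, then (6) with $\tau=\tau(w)$ would be equivalent to $w=1$. This would solve the word problem in $\Gamma$. ∎

### 6.3 Consequences for learning

Because $\epsilon$ is fixed, the theorem passes to the usual model classes.

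**Corollary 9 (Networks and polynomials).** *Fix $n\ge4$. Consider either ReLU networks $G$ with rational weights on $K=\mathbb R^n$, or polynomial maps $G$ with rational coefficients on $K=\overline B_7$. Restrict attention to those satisfying the conclusions of Theorem 8(i).*

*(i) No algorithm decides whether $G$ is certified by some $\varphi$. This holds for homeomorphisms, smooth diffeomorphisms and bi-Lipschitz maps alike.*

*(ii) Among those $G$ certified by a bi-Lipschitz diffeomorphism, the required distortion is not bounded by any computable function of the description length of $G$.*

*Proof.* By Theorem 8, it suffices to compute from $w$ a member of $\mathcal U_w$ in each class.

For networks, interpolate rational approximations of $F_w$ on a fine triangulated grid, using the value $0$ at the nodes in $\overline B_{2\epsilon}$ and outside $B_7$. The result is continuous and piecewise affine with finitely many pieces, hence a ReLU network (Arora et al., 2018).

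For polynomials, compute a rational polynomial map that vanishes at $0$ and is $\epsilon$-close to $F_w$ in $C^1(K)$. Its derivative has norm at most $\epsilon<1/2$ on $\overline B_\epsilon$. ∎

A distortion bound is computable from the rational parameters of a bi-Lipschitz network. By Grönwall's inequality, the same holds for compositions of invertible affine maps and neural ODEs with $\tanh$ vector fields. For these architectures, the number of bits needed to describe a certificate therefore has no computable bound either. The unconstrained certificate $\|x\|^2+\|G(x)\|^2$ needs just one evaluation of $G$.

**Remark 10 (Padding does not restore decidability).** Theorem 8 concerns certificates on $\mathbb R^n$ itself. A simpler family handles padding, although we claim no robustness for it.

Translate so that $\gamma_w:[0,1]\to N$ starts and ends at $0$. Take a bounded open set $N'\supset\overline N$ whose closure lies in the domain of $\rho$. Let $q:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ on $N$ and to $1$ outside $N'$. Then $F:=\gamma_w\circ q$ satisfies $F\circ F=0$.

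If $w=1$, then $\gamma_w\times\{0\}$ is isotopic to a small circle in $N\times\mathbb R^m$, so it lies in a smooth open ball $O_1\subset N\times\mathbb R^m$. Lemma 3(ii) applies to $F\oplus0_m$, with $O_k=\mathbb R^{n+m}$ for $k\ge2$.

Conversely, given an invertible certificate for $F\oplus0_m$, take the first sublevel set whose projection leaves $N'$. It is contractible, it projects into $\overline{N'}$, and $q\circ\pi$ takes every value in $[0,1]$ on it. By invariance it contains $\gamma_w\times\{0\}$, so $w=1$.

## 7 Conclusion

For discrete-time systems, choosing an invertible parametrization of the Lyapunov function is a topological assumption on the dynamics. Under local contraction, we have identified this assumption in the plane and, with dummy states, in every dimension. From dimension four on it cannot be tested algorithmically, and even when it holds, the distortion cannot be budgeted by any computable rule. We leave open an intrinsic criterion without padding in dimension three, and decidability for stable polynomial or piecewise affine maps in dimensions two and three.
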